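# When is the optimal low-rank approximation of a correlation matrix a correlation matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wu approximate a correlation matrix by a low-rank matrix with the same diagonal, without requiring symmetry or semidefiniteness. For the Frobenius norm, and under a simple-eigenvalue assumption, they prove that the Lagrange multipliers are nonnegative and that the solution is positive semidefinite. We determine how far this theorem extends. For $1<p\le 2$, every solution in the Schatten $p$-norm is positive semidefinite, with no assumption on the eigenvalues. For each $2<p\le\infty$, we construct correlation matrices for which no solution is even symmetric. More generally, let the error be $\sum_j f(\sigma_j)$, where $f$ is even, differentiable, strictly convex and superlinear. The two conclusions of Zhang and Wu hold together for all semidefinite data with positive diagonal if and only if $f'(t)^2$ is an operator monotone function of $tf'(t)$. In any unitarily invariant norm, imposing semidefiniteness costs a factor of at most four.

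*Keywords:* Low-rank approximation; Correlation matrix; Lagrange multiplier; Schatten norm; Operator monotone function

## 1. Introduction

Truncating the spectral decomposition of a positive semidefinite matrix gives a best low-rank approximation in every unitarily invariant norm [12]. The truncation is again semidefinite, so this property never has to be imposed. In the calibration of interest-rate models [3], the approximation must also keep the diagonal of the given matrix. There is then no closed-form solution in general, and it is unclear whether semidefiniteness still comes for free.

Zhang and Wu [14] built their Lagrange multiplier method on an affirmative answer. They minimize the Frobenius error over all real matrices with the given diagonal and rank at most $n$. Their Theorem 4.5 assumes that $C$ is semidefinite and that the $n$th eigenvalue of $C+\operatorname{diag}(d^*)$ is simple, where $d^*$ is the optimal dual vector. It concludes that $d^*\ge0$ and that the solution is semidefinite.

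The later methods of [5,6,10,13] impose semidefiniteness explicitly, as does Higham's method for the problem without a rank constraint [8]. The method of Grubišić and Pietersz [6] allows general smooth objectives. For a related frame problem with prescribed vector lengths, the minimizers are known to be the same in all strictly convex unitarily invariant norms [11]. We know of no earlier work that decides in which norms the theorem of Zhang and Wu survives.

We show that, among Schatten norms, the boundary lies exactly at the Frobenius norm. The reason is Löwner's theorem that $u^{2-2/p}$, with $p>1$, is operator monotone only for $p\le2$. When operator monotonicity fails, a multiplier can be negative. For $p>2$, a skew-symmetric perturbation can exploit this and beat every symmetric matrix. A correlation matrix of order five already shows the effect for each finite $p>2$.

Section 2 states the problem and collects the tools. Section 3 extends the theorem of Zhang and Wu. Section 4 constructs the examples showing that the extension is best possible. Section 5 treats the spectral norm and bounds the loss in general unitarily invariant norms, and Section 6 concludes.

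*Notation.* All matrices are real. We write $\|A\|_p$ for the Schatten $p$-norm, so $\|A\|_\infty$ is the spectral norm, and $|x|$ for the Euclidean norm of a vector. We put $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$. The Löwner order is $\preceq$, and $\prec$ is its strict form. A scalar added to a matrix stands for that multiple of the identity.

## 2. Background of the approximation problem

Throughout, $C\succeq0$ has order $N$ and positive diagonal entries, and $1\le n<N$. Allowing any positive diagonal covers the weighted norms of [14], which replace a correlation matrix $C$ by $W^{1/2}CW^{1/2}$ with $W$ diagonal. The feasible set of [14] and its semidefinite part are

$$\mathscr S=\{X\in\mathbb R^{N\times N}:\operatorname{rank}X\le n,\ \operatorname{diag}X=\operatorname{diag}C\},\qquad \mathscr S^+=\{X\in\mathscr S:X=X^{\mathrm T}\succeq0\}.$$

By a *loss* we mean an even $C^1$ function $f$ on $\mathbb R$, with $f(0)=0$, whose derivative $g=f'$ is strictly increasing and unbounded. We consider

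$$\min_{X\in\mathscr S}\varphi(C-X),\qquad \varphi(F)=\sum_j f(\sigma_j(F)),\tag{1}$$

where the $\sigma_j$ are the singular values.

The function $\varphi$ is convex and differentiable, and its gradient at a symmetric $F$ is $g(F)$ [9]. It is coercive, so (1) has a solution. It is also strictly convex. Indeed, by Ky Fan's majorization, equality in the midpoint inequality forces $A$, $B$ and $(A+B)/2$ to have the same singular values. They then have the same Frobenius norm, so $A=B$.

We call a symmetric matrix $X$ with $\operatorname{diag}X=\operatorname{diag}C$ *stationary* if

$$\big(g(C-X)+D\big)X=0\tag{2}$$

for some $D=\operatorname{diag}(d)$. As in [6], the multipliers can be read off from $X$:

$$d_i=-\big(g(C-X)X\big)_{ii}/X_{ii}.\tag{3}$$

For $f(t)=t^2/2$, equation (2) becomes $(C+D-X)X=0$, in agreement with the sign convention of [14].

The behaviour of (1) is governed by the increasing homeomorphism $h$ of $[0,\infty)$ defined by

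$$h\big(tg(t)\big)=g(t)^2,\qquad t\ge0.\tag{4}$$

Recall that $h$ is *operator monotone* if $0\preceq A\preceq B$ implies $h(A)\preceq h(B)$ for matrices of every order. Such a function is concave [2, Chapter V]. It also satisfies Hansen's inequality [7]:

$$\Gamma h(A)\Gamma^{\mathrm T}\preceq h(\Gamma A\Gamma^{\mathrm T})\qquad\text{for }A\succeq0,\ \|\Gamma\|_\infty\le1.\tag{5}$$

Since $h(0)=0$, padding with zeros shows that $\Gamma$ may be rectangular.

For $f(t)=|t|^p/p$ with $1<p<\infty$, problem (1) is approximation in the Schatten $p$-norm and $h(u)=u^{2-2/p}$. This function is operator monotone exactly when $p\le2$ [2, Chapter V].

## 3. Semidefiniteness of the optimal approximation

We first enlarge the problem. Let $\mathscr T$ be the set of symmetric matrices with the diagonal of $C$ and at most $n$ positive eigenvalues. This set is closed. It contains the symmetric part of each $X\in\mathscr S$, because the quadratic form of $X$ vanishes on $\ker X$.

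**Lemma 3.1.** *Every minimizer $Y$ of $\varphi(C-Y)$ over $\mathscr T$ is stationary.*

**Proof.** Put $G=g(C-Y)$, define $D$ by (3) with $X=Y$, and let $E=G+D$. Then $EY$ has zero diagonal. For an arbitrary matrix $H$ and small $t$, let

$$Y(t)=S(t)(I+tH)Y(I+tH)^{\mathrm T}S(t),$$

where $S(t)$ is the positive diagonal matrix that restores the diagonal of $C$. By the law of inertia, $Y(t)\in\mathscr T$. Since $Y'(0)$ has zero diagonal, optimality gives

$$0=\langle G,Y'(0)\rangle=\langle E,Y'(0)\rangle=2\langle EY,H+S'(0)\rangle=2\langle EY,H\rangle .$$

Hence $EY=0$. □

The next lemma is the only place in this section where operator monotonicity is used. Its non-strict counterpart for $\mu=0$ is the classical interpolation of quadratic forms (see Donoghue [4]). We need a shifted form with strict inequality.

**Lemma 3.2.** *Let $h$ be operator monotone, and let $Q\succ0$, $P\succeq0$, $\|\Gamma\|_\infty\le1$ and $\mu>0$. If*

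$$\Gamma P\big(g(P)-\mu\big)\Gamma^{\mathrm T}\preceq Q\big(g(Q)+\mu\big),\tag{6}$$

*then*

$$\Gamma\big(g(P)-\mu\big)^2\Gamma^{\mathrm T}\prec\big(g(Q)+\mu\big)^2 .\tag{7}$$

**Proof.** Since $h$ is concave and $h(0)=0$, it is subadditive and $h(u)/u$ is nonincreasing. At $u=tg(t)$ this ratio equals $g(t)/t$, which is therefore nonincreasing too. Let $g(t_0)=\mu$, abbreviate $g(t)$ to $g$, and put

$$a(t)=t(g-\mu)+\mu t_0,\qquad b(t)=t(g+\mu)+\mu t_0 .$$

If $t\ge t_0$, then $0<a(t)\le tg$, so

$$h(a(t))\ge a(t)\,g/t\ge g(g-\mu)\ge(g-\mu)^2 .$$

If $0\le t<t_0$, then $0<a(t)\le\mu t_0$ and $\mu t/t_0\le g<\mu$, so

$$h(a(t))\ge a(t)\,\mu/t_0\ge\mu^2-g(\mu-g)\ge(g-\mu)^2 .$$

For every $t>0$ we also have

$$h(b(t))\le h\big(t(g+\mu)\big)+h(\mu t_0)\le g(g+\mu)+\mu^2<(g+\mu)^2 .$$

Adding $\mu t_0\Gamma\Gamma^{\mathrm T}\preceq\mu t_0I$ to (6) gives $\Gamma a(P)\Gamma^{\mathrm T}\preceq b(Q)$. By (5) and operator monotonicity,

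$$\Gamma(g(P)-\mu)^2\Gamma^{\mathrm T}\preceq\Gamma h(a(P))\Gamma^{\mathrm T}\preceq h\big(\Gamma a(P)\Gamma^{\mathrm T}\big)\preceq h(b(Q))\prec(g(Q)+\mu)^2 .\qquad\square$$

We can now treat all stationary points. The idea of examining the smallest multiplier comes from the proof of [14, Theorem 4.5]. That proof continues with the identity $g(C-X)=C-X$, which is not available here.

**Theorem 3.1.** *If $h$ is operator monotone, then every stationary matrix $X$ has $d\ge0$ and $X\succeq0$.*

**Proof.** Put $F=C-X$ and $G=g(F)$. The diagonal of $F$ is zero, and the case $F=0$ is trivial. Split $\mathbb R^N=\mathcal H_-\oplus\mathcal H_+$ into the negative and nonnegative spectral subspaces of $F$, so that

$$F=(-Q)\oplus P,\qquad Q\succ0,\quad P\succeq0 .$$

Let $K$ be the nonpositive spectral subspace of $X$. For $k=(k_-,k_+)\in K$ we have $k^{\mathrm T}Fk\ge0$, that is, $|Q^{1/2}k_-|\le|P^{1/2}k_+|$. Thus $P^{1/2}k_+\mapsto-Q^{1/2}k_-$ is a well-defined linear map, and it extends to a contraction $\Gamma:\mathcal H_+\to\mathcal H_-$. The matrix

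$$B=\begin{pmatrix}Q^{1/2}\\ P^{1/2}\Gamma^{\mathrm T}\end{pmatrix}$$

satisfies $B^{\mathrm T}K=0$. Its range therefore lies in the positive spectral subspace of $X$, and (2) gives $(G+D)B=0$.

Suppose that the smallest multiplier is $d_i=-\mu<0$, and let $e=(e_-,e_+)$ be the $i$th coordinate vector. Then

$$(G-\mu)B=-(D+\mu)B,\qquad D+\mu\succeq0,\qquad (D+\mu)e=0 .$$

It follows that $B^{\mathrm T}(G-\mu)B\preceq0$, which is (6). It also follows that $B^{\mathrm T}(G-\mu)e=0$. With $x=Q^{1/2}e_-$ and $y=P^{1/2}e_+$, this reads

$$x=Ty,\qquad T=(g(Q)+\mu)^{-1}\Gamma(g(P)-\mu).$$

By (7), $\|T\|_\infty<1$. But $|y|^2-|x|^2=F_{ii}=0$, so $x=y=0$. Hence $Fe=Ge=0$, and the transpose of (2) gives $Xe=0$. This contradicts $X_{ii}>0$, so $d\ge0$.

Now (2) shows that $z^{\mathrm T}Gz=-z^{\mathrm T}Dz\le0$ for every $z$ in the range of $X$. Suppose that $v$ is an eigenvector of $X$ with a negative eigenvalue. Put $w=BQ^{-1/2}v_-$ and $z=v-w$. Then $z$ lies both in $\mathcal H_+$ and in the range of $X$. Hence $z^{\mathrm T}g(P)z\le0$, which forces $Pz=0$.

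It follows that $B^{\mathrm T}z=0$, so $w\perp z$. We also have $w\perp v$, because $v\in K$. Thus $w=0$ and $Fv=Fz=0$. This gives $v^{\mathrm T}Cv=v^{\mathrm T}Xv<0$, a contradiction. □

**Theorem 3.2.** *If $h$ is operator monotone, then every solution of* (1) *is symmetric, positive semidefinite and stationary, with $d\ge0$. It also minimizes the error over $\mathscr T$.*

**Proof.** Let $X$ solve (1), let $Y=(X+X^{\mathrm T})/2$, and let $Y^*$ minimize the error over $\mathscr T$. By Lemma 3.1 and Theorem 3.1, $Y^*\succeq0$, so $Y^*\in\mathscr S$. Therefore

$$\varphi(C-X)\le\varphi(C-Y^*)\le\varphi(C-Y)\le\tfrac12\varphi(C-X)+\tfrac12\varphi(C-X^{\mathrm T})=\varphi(C-X).$$

Equality holds throughout, and strict convexity gives $X=X^{\mathrm T}$. Thus $X$ is itself a minimizer over $\mathscr T$, and Lemma 3.1 and Theorem 3.1 apply to it. □

**Corollary 3.1.** *In the Schatten $p$-norm with $1<p\le2$, every nearest matrix to $C$ in $\mathscr S$ belongs to $\mathscr S^+$. In the trace norm, at least one does.*

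**Proof.** The first statement is Theorem 3.2 for $f(t)=|t|^p/p$. For the second, let $p\downarrow1$ and take a limit point of the solutions in the compact set $\mathscr S^+$. □

For $p=2$, this justifies dropping the semidefinite constraint in [14] for all correlation matrices, including those with a multiple eigenvalue at the cut or a duality gap.

## 4. Analysis of the converse

Our constructions use one consequence of the rank constraint.

**Lemma 4.1.** *Let $X_0\succeq0$ have rank $n$ and smallest positive eigenvalue $\lambda$. Let $H$ be symmetric, with $\|H\|_\infty<\lambda$ and $\operatorname{rank}(X_0+H)\le n$. Then $X_0+H\succeq0$, and*

$$0\le k^{\mathrm T}Hk\le\frac{|Hk|^2}{\lambda-\|H\|_\infty}\qquad\text{for all }k\in\ker X_0 .$$

**Proof.** Partition $Y=X_0+H$ according to the range and the kernel of $X_0$. The block $Y_{11}\succeq\lambda-\|H\|_\infty$ already has rank $n$. Its Schur complement must vanish, so $H_{22}=H_{21}Y_{11}^{-1}H_{12}$. Both claims follow. □

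We first show that the hypothesis of Theorem 3.2 is necessary.

**Theorem 4.1.** *Let $f$ be a loss for which $h$ is not operator monotone. Then there are a positive definite matrix $C$, not necessarily with unit diagonal, and a rank $n$ such that no solution of* (1) *is stationary with $d\ge0$.*

**Proof.** We build a residual with a negative multiplier, make its diagonal zero, and show that the optimal residuals converge to it.

*Step 1.* There are matrices $A_1\preceq A_2$ with $h(A_1)\not\preceq h(A_2)$, and by continuity we may take them positive definite. By (4), there are then $P,Q\succ0$ with

$$Pg(P)\preceq Qg(Q),\qquad\|g(Q)^{-1}g(P)\|_\infty>1 .$$

Fix $\gamma\in(0,1)$ and a vector $y$ such that $\gamma|g(Q)^{-1}g(P)y|>|y|$. For $\mu\ge0$ define

$$F_1=(-Q)\oplus P,\qquad B=\begin{pmatrix}Q^{1/2}\\ \gamma P^{1/2}\end{pmatrix},\qquad W=(\mu-g(F_1))B,$$

$$x=\gamma(g(Q)+\mu)^{-1}(g(P)-\mu)y,\qquad e=\begin{pmatrix}Q^{-1/2}x\\ P^{-1/2}y\end{pmatrix}.$$

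Then $W^{\mathrm T}e=0$ and

$$B^{\mathrm T}W=Q(g(Q)+\mu)-\gamma^2P(g(P)-\mu)\succ0 .$$

In particular, $e$ is not in the range of $B$. Let $\Pi_1$ be the orthogonal projector onto the orthogonal complement of the range of $[B,e]$, and put

$$S=W(B^{\mathrm T}W)^{-1}W^{\mathrm T}+\Pi_1,\qquad D_1=S-\mu .$$

The matrix $S\succeq0$ depends continuously on $\mu\ge0$, its kernel is spanned by $e$, and $SB=W$. Hence we can fix a small $\mu>0$ such that:

- $D_1e=-\mu e$, and all other eigenvalues of $D_1$ are positive;
- $e^{\mathrm T}F_1e=|y|^2-|x|^2<0$;
- $g(F_1)+D_1$ vanishes on $L_1=\operatorname{range}B$.

Moreover, $F_1$ is positive definite on $L_1^\perp$. There $Q^{1/2}k_-=-\gamma P^{1/2}k_+$, so $k^{\mathrm T}F_1k=(1-\gamma^2)|P^{1/2}k_+|^2$.

*Step 2.* Pass to an orthonormal basis in which $D_1=\operatorname{diag}(\delta_1,\delta_2,\dots)$ with $\delta_1=-\mu$. We enlarge each coordinate $i$ to a group of coordinates. The matrix $D_1$ is extended by the value $\delta_i$ on that group, and $F_1$ is extended by diagonal entries in two stages.

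1. For each $i\ge2$, append entries $-g^{-1}(\delta_i)$ until the diagonal sum of the group is negative. Include these new coordinate vectors in the subspace $L_1$.
2. For each $i\ge1$, append one positive entry that makes the diagonal sum of the group zero. These coordinate vectors go into the orthogonal complement.

Call the resulting objects $F_0$, $D$ and $L$. A real symmetric matrix of trace zero is orthogonally similar to one with zero diagonal. We apply such a similarity within each group, which leaves $D$ unchanged. We now have

$$\operatorname{diag}F_0=0,\qquad(g(F_0)+D)L=0,\qquad F_0\text{ positive definite on }L^\perp,\tag{8}$$

and the diagonal matrix $D$ has a negative entry. Let $\Pi$ be the orthogonal projector onto $L$. By (8), no coordinate vector lies in $L^\perp$, so all $\Pi_{ii}>0$.

*Step 3.* Let $n=\dim L$ and $C_s=F_0+s\Pi$. This matrix is positive definite for large $s$, and $s\Pi$ is feasible for it. Suppose that, along a sequence $s\to\infty$, there are solutions $X_s=s\Pi+H_s$ that are stationary with nonnegative multipliers.

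Since $\varphi(F_0-H_s)\le\varphi(F_0)$, we may assume that $H_s\to H$. The limit has zero diagonal, and by Lemma 4.1 its compression to $L^\perp$ is zero. Thus (8) gives

$$\langle g(F_0),H\rangle=\langle g(F_0)+D,H\rangle=0 .$$

Together with $\varphi(F_0-H)\le\varphi(F_0)$ and strict convexity, this forces $H=0$. By (3), the multipliers of $X_s$ converge to

$$-(g(F_0)\Pi)_{ii}/\Pi_{ii}=D_{ii}.$$

One of these limits is negative, a contradiction. □

Theorems 3.2 and 4.1 together characterize the losses for which both conclusions of [14, Theorem 4.5] always hold. A negative multiplier does not by itself show that semidefiniteness is lost. For Schatten norms it is lost, and this happens for correlation matrices.

**Theorem 4.2.** *Let $2<p<\infty$ and $3\le n\le N-2$. There is a correlation matrix $C$ of order $N$ such that*

$$\min_{X\in\mathscr S}\|C-X\|_p<\min_{X\in\mathscr S,\ X=X^{\mathrm T}}\|C-X\|_p .\tag{9}$$

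**Proof.** Take $f(t)=|t|^p/p$. For $\beta>0$, let $\xi=\sqrt{\beta(1+\beta)}$ and

$$A=\begin{pmatrix}1&-\xi\\-\xi&0\end{pmatrix}.$$

The eigenvalues of $A$ are $1+\beta$ and $-\beta$. Hence $g(A)=cA+mI$, where

$$c=\frac{(1+\beta)^{p-1}+\beta^{p-1}}{1+2\beta},\qquad m=c\beta-\beta^{p-1}.$$

Put $\eta=c+m+1$, $\tau=c\xi/\eta$ and $\mu=m-\eta\tau^2$. Then

$$g(A)+\begin{pmatrix}1&0\\0&-\mu\end{pmatrix}=\eta\begin{pmatrix}1&-\tau\\-\tau&\tau^2\end{pmatrix}.$$

Because $p>2$, as $\beta\to0$ we have $c\to1$, $m/\beta\to1$, $\tau\to0$ and $\mu/\beta\to1/2$. Fix $\beta$ so that $\mu>0$ and $0<\tau<1$.

With $e_i$ denoting the coordinate vectors, let

$$u_1=\frac{e_1+e_2}{\sqrt2},\quad u_2=\frac{e_3+e_4}{\sqrt2},\quad u_3=\frac{e_1-e_2}{\sqrt2},\quad u_4=\frac{e_3-e_4}{\sqrt2},$$

and put $k=u_1-\tau u_2$ and $l=\tau u_1+u_2$. Let $F_0$ act as $A$ on $\operatorname{span}(u_1,u_2)$, as $-1$ on $u_3$, and as zero on the orthogonal complement of these three vectors. Its diagonal is zero. With $D=\operatorname{diag}(1,1,-\mu,-\mu,0,\dots,0)$ we have

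$$g(F_0)+D=\eta kk^{\mathrm T}-\mu u_4u_4^{\mathrm T}.\tag{10}$$

Let $C'$ be any correlation matrix of order $N-4$ and rank $n-2$, and set

$$X_0=2ll^{\mathrm T}+2(1-\tau^2)u_3u_3^{\mathrm T}+(0_4\oplus C'),\qquad C=X_0+\varepsilon F_0 .$$

The matrix $X_0$ is a correlation matrix of rank $n$, with $k$ and $u_4$ in its kernel. Since $k^{\mathrm T}F_0k=1+2\xi\tau>0$, the matrix $C$ is a correlation matrix for small $\varepsilon>0$.

*For small $\varepsilon$, no symmetric matrix in $\mathscr S$ is better than $X_0$.* Let $X=X_0+\varepsilon H\in\mathscr S$ be symmetric, with $\varphi(F_0-H)\le\varphi(F_0)$. Then $\|H\|_\infty\le2\|F_0\|_p$. Let $\lambda$ be the smallest positive eigenvalue of $X_0$. If $4\varepsilon\|F_0\|_p\le\lambda$, Lemma 4.1 gives

$$u_4^{\mathrm T}Hu_4\ge0,\qquad k^{\mathrm T}Hk\le(2\varepsilon/\lambda)|Hk|^2 .\tag{11}$$

The function $M\mapsto p^{-1}\operatorname{tr}M^{p/2}$ is convex on the semidefinite cone. Its tangent inequality at $M=F_0^2$, evaluated at $(F_0-H)^2$, is

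$$\varphi(F_0-H)-\varphi(F_0)\ge-\langle g(F_0),H\rangle+\tfrac12\operatorname{tr}\big((F_0^2)^{p/2-1}H^2\big).$$

We have $\langle D,H\rangle=0$. Since $|k|^2\le2$, we also have $(F_0^2)^{p/2-1}\succeq\frac12\beta^{p-2}kk^{\mathrm T}$. By (10) and (11),

$$\varphi(F_0-H)-\varphi(F_0)\ge\Big(\frac{\beta^{p-2}}4-\frac{2\eta\varepsilon}\lambda\Big)|Hk|^2 .$$

Fix $\varepsilon$ so small that this coefficient is also positive. Then $X_0$ is optimal among symmetric matrices.

*A nonsymmetric matrix is better.* Let $u_5$ be a unit eigenvector of $0_4\oplus C'$ with eigenvalue $s>0$. Put $H_0=ll^{\mathrm T}-\tau^2u_3u_3^{\mathrm T}$ and

$$X_\theta=X_0+\theta^2(H_0-u_4u_4^{\mathrm T})+\theta\sqrt s\,(u_4u_5^{\mathrm T}-u_5u_4^{\mathrm T}).$$

Both added terms have zero diagonal. On $\operatorname{span}(u_4,u_5)$, the matrix $X_\theta$ acts as

$$\begin{pmatrix}-\theta^2&\theta\sqrt s\\-\theta\sqrt s&s\end{pmatrix},$$

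which has rank one. The ranks of the other blocks do not increase, so $X_\theta\in\mathscr S$.

The residual $C-X_\theta$ is the direct sum of $\varepsilon F_0-\theta^2H_0$, acting on $\operatorname{span}(u_1,u_2,u_3)$, and a block of norm $O(\theta)$. By (10), $\langle g(F_0),H_0\rangle=-\langle D,H_0\rangle=\mu$. Hence, as $\theta\downarrow0$,

$$\varphi(C-X_\theta)=\varphi(C-X_0)-\mu\varepsilon^{p-1}\theta^2+o(\theta^2)+O(\theta^p).$$

Since $p>2$ and $\mu>0$, this is smaller than $\varphi(C-X_0)$ for small $\theta$. □

**Remark.** As $C$ varies over correlation matrices, both sides of (9) are distances to fixed sets. So (9) holds on a relatively open set of correlation matrices, which contains positive definite ones.

**Remark.** Some restriction on $n$ is needed in Theorem 4.2. If $n=N-1$, the symmetric part of any $X\in\mathscr S$ is not positive definite. The segment joining it to $C$ then contains a point of $\mathscr S^+$, which is at least as close to $C$ as $X$ is.

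If $n=1$ and $Y\in\mathscr T$, then $C-Y$ has trace zero and at most one negative eigenvalue. In the proof of Theorem 3.1, $Q$ is then a scalar with $Q\ge\|P\|_\infty$, and (7) is immediate. Thus Theorem 3.2 holds for every loss when $n=1$.

## 5. Results for other unitarily invariant norms

The spectral norm requires a different example. In the one below, a nonsymmetric matrix attains the error of the truncated spectral decomposition while keeping the unit diagonal.

**Theorem 5.1.** *Let $J$ be the $3\times3$ matrix of ones, let $n=4$, and let*

$$C=\begin{pmatrix}(7I+J)/8&(3I-J)/4&0\\(3I-J)/4&(3I-J)/2&0\\0&0&1\end{pmatrix}.$$

*Then $C$ is a correlation matrix of order seven and $\min_{X\in\mathscr S}\|C-X\|_\infty=3/8$. No symmetric matrix attains this minimum.*

**Proof.** Take an orthonormal basis $v_0,v_1,v_2$ of $\mathbb R^3$ with $v_0$ constant. Put $a_j=(v_j,0,0)$ and $b_j=(0,v_j,0)$, and let $\theta^2=3/32$. The following table gives the blocks of $C$ and defines a matrix $X$.

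| Basis of the subspace | $C$ | $X$ |
|---|---|---|
| $a_j,b_j$ $(j=1,2)$ | $\frac38I+\frac18\begin{pmatrix}4&6\\6&9\end{pmatrix}$ | $\frac{11}{64}\begin{pmatrix}4&6\\6&9\end{pmatrix}$ |
| $a_0$ | $5/4$ | $13/8$ |
| $b_0,e_7$ | $\begin{pmatrix}0&0\\0&1\end{pmatrix}$ | $\begin{pmatrix}-\theta^2&\theta\\-\theta&1\end{pmatrix}$ |

The eigenvalues of $C$ are $2,2,\frac54,1,\frac38,\frac38,0$. So every matrix of rank at most four has error at least $3/8$.

The matrix $X$ has rank four. Its diagonal entries are $\frac23\cdot\frac{44}{64}+\frac13\cdot\frac{13}8=1$ in the first group, $\frac23\cdot\frac{99}{64}-\frac13\cdot\frac3{32}=1$ in the second, and $1$ in the last position. The three kinds of blocks of $C-X$ have norms $3/8$, $3/8$ and $(3+\sqrt{393})/64<3/8$. Hence the minimum is $3/8$.

Suppose that a symmetric $Y\in\mathscr S$ attains it. By Weyl's inequality, $Y$ has four positive eigenvalues, so $Y\succeq0$. The space $\ker Y\cap b_0^\perp$ has dimension at least two, and its vectors satisfy $|Cy|\le\frac38|y|$. It must therefore be the eigenspace of $C$ for $3/8$, which is spanned by $3a_j-2b_j$, $j=1,2$.

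Thus $3Ya_j=2Yb_j$, and symmetry gives $9a_j^{\mathrm T}Ya_j=4b_j^{\mathrm T}Yb_j$. Summing over $j=1,2$ and using the unit diagonal, we obtain

$$9(3-a_0^{\mathrm T}Ya_0)=4(3-b_0^{\mathrm T}Yb_0)\le12 .$$

Hence $a_0^{\mathrm T}Ya_0\ge5/3>5/4+3/8$, a contradiction. □

Although semidefiniteness is not always free, its cost is bounded independently of the order, the rank and the unitarily invariant norm.

**Theorem 5.2.** *For every unitarily invariant norm,*

$$\min_{X\in\mathscr S^+}\|C-X\|\le4\min_{X\in\mathscr S}\|C-X\| .$$

**Proof.** Let $Y$ be the symmetric part of a minimizer over $\mathscr S$. It suffices to bound the left side by $4\|C-Y\|$. Fix $\delta>0$. Write $C-Y=P-Q$, where $P$ and $Q$ are the positive and negative parts, each increased by $\delta I$. Put

$$Z=C+Q=Y+P\succ0,\qquad W=[C^{1/2},Q^{1/2}],\qquad U=Z^{-1/2}W .$$

The rows of $U$ are orthonormal. Let $M_0$ be the positive part of $Z^{-1/2}YZ^{-1/2}$, and let $M=U^{\mathrm T}M_0U$. Then

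$$0\preceq M\preceq I,\qquad\operatorname{rank}M\le n,\qquad WMW^{\mathrm T}\succeq Y .$$

For $\Theta=\operatorname{diag}(\theta_i)$ with $0\le\theta_i\le1$, define $W_\Theta=[C^{1/2},\Theta Q^{1/2}]$ and $X=W_\Theta MW_\Theta^{\mathrm T}$. The entry $X_{ii}$ is a continuous function of $\theta_i$ alone. It is at most $C_{ii}$ for $\theta_i=0$ and at least $Y_{ii}=C_{ii}$ for $\theta_i=1$. We can therefore choose $\Theta$ so that $X\in\mathscr S^+$.

Now

$$C-X=W_\Theta(I-M)W_\Theta^{\mathrm T}-\Theta Q\Theta .$$

We have $W_\Theta=W-(I-\Theta)[0,Q^{1/2}]$ and $W(I-M)W^{\mathrm T}\preceq P$. The first term on the right therefore lies between $0$ and $2P+2(I-\Theta)Q(I-\Theta)$. Thus $-R\preceq C-X\preceq R$, where

$$R=2P+2(I-\Theta)Q(I-\Theta)+\Theta Q\Theta .$$

Comparing diagonals in an eigenbasis of $C-X$ gives $\|C-X\|\le\|R\|$.

The last two terms of $R$ form the Hadamard product of $Q$ with a semidefinite matrix whose diagonal entries are at most $2$. For $A\succeq0$ one has $\|A\circ Q\|\le(\max_iA_{ii})\|Q\|$ in every unitarily invariant norm [1]. Hence

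$$\|C-X\|\le2\|P\|+2\|Q\|\le4\|C-Y\|+4\delta\|I\| .$$

Letting $\delta\to0$ completes the proof. □

The last example gives a numerical lower bound for this constant. Its diagonal is not constant, so it corresponds to a correlation matrix in a weighted norm.

**Proposition 5.1.** *In the spectral norm, the constant $4$ in Theorem* 5.2 *cannot be replaced by $1.05$.*

**Proof.** Let $s$ be a large integer, and take three groups of coordinates, of sizes $3$, $s^2+2$ and $s^2$. We choose an orthonormal basis in each group.

- In the first, use $a_0,a_1,a_2$, with $a_0$ constant.
- In the second, take $b_1,b_2$ such that $b_1b_1^{\mathrm T}+b_2b_2^{\mathrm T}$ has constant diagonal on the group, for example the discrete cosine and sine vectors. Complete them by $c_1,\dots,c_{s^2}$.
- In the third, use the coordinate vectors $z_1,\dots,z_{s^2}$.

Let $\alpha=\pi/12$ and $l=(\sin\alpha,\cos\alpha)^{\mathrm T}$. Define $F$ and $X$ by the following blocks.

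| Basis of the subspace | $F$ | $X$ |
|---|---|---|
| $a_j,b_j$ $(j=1,2)$ | $\frac12\begin{pmatrix}1&-\sqrt3\\-\sqrt3&-1\end{pmatrix}$ | $s\,ll^{\mathrm T}$ |
| $a_0$ | $-1$ | $s$ |
| $c_i,z_i$ $(i\le s^2)$ | $\begin{pmatrix}s^{-2}&-s^{-1/2}\\ s^{-1/2}&0\end{pmatrix}$ | $\begin{pmatrix}-s^{-2}&s^{-1/2}\\-s^{-1/2}&s\end{pmatrix}$ |

Then $\operatorname{diag}F=0$, $\|F\|_\infty=1$, and $X$ has rank $n=s^2+3$. The vectors $k_j=a_j\cos\alpha-b_j\sin\alpha$ satisfy $Xk_j=0$ and $k_j^{\mathrm T}Fk_j=\sqrt3/2$. Hence $C=X+F$ is symmetric and semidefinite for large $s$, with positive diagonal. Its distance to $\mathscr S$ is at most $1$.

Let $Y\in\mathscr S^+$ have error $t=\|C-Y\|_\infty\le2$. Let $\Pi$ be the orthogonal projector onto the span of $a_0$, the $z_i$ and the two copies of $l$. Then $\|Y-s\Pi\|_\infty\le3$, and Lemma 4.1 gives $k_j^{\mathrm T}Yk_j\le9/(s-3)$.

Put $R=tI-(C-Y)\succeq0$. The matrix $C-Y$ has trace zero on each group, and $Cc_i=0$. With $j$ running over $1,2$, we get

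$$\sum_ja_j^{\mathrm T}Ra_j=2t+a_0^{\mathrm T}(C-Y)a_0\ge t,\qquad\sum_jb_j^{\mathrm T}Rb_j=2t-\sum_ic_i^{\mathrm T}Yc_i\le2t .$$

The triangle inequality for the seminorm defined by $R\oplus R$ now yields

$$2t-\sqrt3+\frac{18}{s-3}\ge\sum_jk_j^{\mathrm T}Rk_j\ge t\big(\cos\alpha-\sqrt2\sin\alpha\big)^2\ge0.359\,t .$$

Since $\sqrt3/1.641>1.055$, we have $t>1.05$ for large $s$. □

## 6. Conclusion

The semidefinite constraint can be dropped without changing the optimal error, for all correlation matrices and all ranks, in exactly the Schatten norms with $1\le p\le2$. The Frobenius norm used by Zhang and Wu is the endpoint of this range. For the losses of Section 2 and semidefinite data with positive diagonal, their two conclusions hold together exactly when the function $h$ in (4) is operator monotone.

Three questions remain open. We have not decided the case $n=2$ for $p>2$. The better approximations in our examples are nonsymmetric, and we do not know whether a symmetric indefinite matrix in $\mathscr S$ can beat all of $\mathscr S^+$. Finally, we have only located the best constant in Theorem 5.2 between $1.05$ and $4$.
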